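# Minimal Penalties and the Efficiency of AIC for Nested Matérn Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study information criteria for nested Gaussian regression models whose errors are a Matérn field of known smoothness $\nu$ plus a nugget. The variance, range and nugget are estimated by maximum likelihood in each model. The sites fill a fixed or slowly growing cube of $\mathbb R^d$ evenly, and the list of models extends well beyond $N$, the degrees of freedom of kriging, while remaining short compared with the sample size. We find the minimal penalty per variable that prevents the selection of order $N$ spurious variables. In the worst case over all regressors it is $1+(\pi\alpha/\sin\pi\alpha)^{1/\alpha}$ with $\alpha=2\nu/(2\nu+d)$, which always exceeds the penalty of AIC. For independent Matérn regressors as smooth as the errors it is $1+2\nu/d$. For these regressors, AIC is asymptotically loss efficient for all square-summable coefficient sequences with infinitely many nonzero terms if and only if $\nu<d/2$. A correction based on an estimate of $N$ has this efficiency property for every $\nu$ and $d$.*

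**Keywords.** *Akaike information criterion; Asymptotic efficiency; Matérn covariance; Minimal penalty; Variable selection.*

## 1 Geostatistical Models

Let $Z=(Z(s_1),\dots,Z(s_n))'$ be observed at distinct sites of $D=[0,n^{\delta/d}]^d$, where $0\le\delta<1$, and let

$$Z=\mu+\eta+\varepsilon,\qquad \mu=\beta_0\mathbf 1+\sum_{j\ge1}\beta_jx_j .\tag{1}$$

The spatial effect $\eta$, the measurement error $\varepsilon\sim N(0,\sigma_\varepsilon^2I)$ and the collection of regressors $x_j\in\mathbb R^n$ are independent. The domain is fixed when $\delta=0$. When $\delta>0$, both the domain and the sampling density grow.

For $\nu,\kappa>0$, let $\Omega_{\nu,\kappa}$ be the Matérn matrix with entries

$$\int_{\mathbb R^d}(\kappa^2+|\omega|^2)^{-\nu-d/2}e^{\mathrm i\omega'(s_i-s_j)}\,d\omega .$$

Fix $\nu,\vartheta,\sigma_\varepsilon>0$ and an interval $\mathcal K=[\kappa_-,\kappa_+]\subset(0,\infty)$, and write $K_\kappa=\vartheta\Omega_{\nu,\kappa}$. We assume $\eta\sim N(0,\sigma_\varepsilon^2K)$, where $K=K_{\kappa_\eta}$ and $\kappa_\eta\in\mathcal K$. The error covariance is thus $\Sigma=\sigma_\varepsilon^2(I+K)$. It is fitted within the family

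$$\Sigma_\theta=\sigma^2(I+uK_\kappa),\qquad \theta=(\sigma^2,u,\kappa)\in(0,\infty)\times[0,\bar u]\times\mathcal K,\qquad \bar u>1 .$$

The constant $\vartheta$ only fixes the unit of $u$, so that its true value is $1$.

Put

$$a=1+2\nu/d,\qquad h=n^{-(1-\delta)/(ad)},\qquad \rho=n^{1-\delta}h^d .$$

We require the sites to be evenly spread at scale $h$. That is, for each fixed $c>0$, uniformly over the cubes of side $ch$ in $D$,

$$\#\{\text{sites in the cube}\}=(1+o(1))\rho c^d .\tag{2}$$

Since $\rho$ is a positive power of $n$, this holds for regular and jittered grids. By Chernoff's bound it also holds almost surely for independent uniform sites.

The degrees of freedom of the kriging smoother are

$$N=\operatorname{tr}K(I+K)^{-1}\asymp n^{\delta+(1-\delta)/a}=o(n),$$

where the order follows from Lemma 1 below. Model $p$ has mean space $\mathcal X_p=\operatorname{span}(\mathbf 1,x_1,\dots,x_p)$. The candidates are $p=0,\dots,\bar p$, where $\bar p/N\to\infty$ and $\bar p/n\to0$. We assume that $x_1,\dots,x_{\bar p}$ are linearly independent. The following conditions will be used.

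- **(F)** There is a fixed $p_0$ such that $\beta_j=0$ for $j>p_0$.
- **(M)** The $x_j$ are independent centered Gaussian vectors with covariances proportional to $\Omega_{\nu_x,\kappa_j}$, where $\nu_x>0$ and $\kappa_j\in\mathcal K$.
- **(S)** Condition (M) holds with $\nu_x=\nu$. With the regressors scaled so that $\operatorname{var}(x_j)=K_{\kappa_j}$, the $\beta_j$ do not depend on $n$ and $\sum_j\beta_j^2<\infty$.

## 2 Generalized Information Criterion

Let $\hat\ell_p$ be the maximized log-likelihood of model $p$, attained at $\hat\mu_p$ and $\hat\theta_p=(\hat\sigma_p^2,\hat u_p,\hat\kappa_p)$. The generalized information criterion [11] selects a minimizer $\hat p_\lambda$ of

$$\mathrm{GIC}_\lambda(p)=-2\hat\ell_p+\lambda p .$$

We keep $\lambda$ fixed, and $\lambda=2$ gives AIC [1]. As in [14], the loss is

$$L(p)=\tfrac12(\hat\mu_p-\mu)'\Sigma^{-1}(\hat\mu_p-\mu).$$

A rule $\hat p$ is *efficient* if $L(\hat p)/\min_{p\le\bar p}L(p)\xrightarrow{p}1$. We say that it *breaks down* if, for some $c>0$, $P(\hat p\ge cN,\ L(\hat p)\ge cN)\to1$.

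When $\Sigma$ is known, any $\lambda>1$ prevents gross overfitting in a nested list. This is the minimal penalty of Birgé and Massart [2]. The efficiency of AIC in regression goes back to Shibata [12], and Zhang, Huang and Ing [14] stated it for geostatistical models with known $\Sigma$.

The closest work on estimated covariances is by Chang, Huang and Ing [4]. They prove efficiency under regularity conditions and give examples with exponential covariances in one and two dimensions. One of their conditions is that estimating $\theta$ changes the log-likelihood by $O_p(1)$ uniformly over the correct models. Penalized likelihood under increasing-domain asymptotics is treated in [6]. The bias of marginal AIC in the selection of random effects is studied in [7].

Many mean parameters are known to bias a maximum likelihood variance estimate downward [10]. Here the effect appears at $p\asymp N$, long before $p\asymp n$. That many spurious regressors can imitate $\eta$, and reducing $u$ then saves up to $\log\det(I+K)\sim aN$ in the criterion. The first theorem gives the penalty needed to offset this saving. Let

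$$\bar\lambda=1+\Big(\frac{\pi\alpha}{\sin\pi\alpha}\Big)^{1/\alpha},\qquad \alpha=\frac{2\nu}{2\nu+d}.$$

**Theorem 1** *Suppose that (F) holds.*

*(i) If $\lambda>\bar\lambda$, then for any regressors, $\hat p_\lambda/N\xrightarrow{p}0$ and $\hat u_{\hat p_\lambda}\xrightarrow{p}1$.*

*(ii) If $1<\lambda<\bar\lambda$ and $x_1,x_2,\dots$ are orthonormal eigenvectors of $K$, in decreasing order of eigenvalue, then $\hat p_\lambda$ breaks down.*

We have $\bar\lambda>2$ for all $\nu$ and $d$. In the plane, $\bar\lambda$ is about $2.77$, $3.47$ and $4.13$ for $\nu=1/2$, $1$ and $3/2$.

Random regressors have their own threshold. Let $c_r=(\pi/r)/\sin(\pi/r)$ for $r>1$, let $b=1+2\nu_x/d$, and define

$$\Phi(u,t)=\frac1{c_a}\int_0^\infty\log(1+uz^{-a}+tz^{-b})\,dz,$$

$$\lambda^*=1+\sup_{0<u\le1,\ t>0}\frac{a-au^{1/a}-(1-u)\Phi_u(u,t)}{t\,\Phi_t(u,t)},$$

where the subscripts on $\Phi$ denote partial derivatives.

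**Theorem 2** *Suppose that (M) and (F) hold, or that (S) holds.*

*(i) If $\lambda>\lambda^*$, then $\hat p_\lambda/N\xrightarrow{p}0$. If $1<\lambda<\lambda^*$, then $\hat p_\lambda$ breaks down.*

*(ii) If $\nu_x=\nu$, then $\lambda^*=1+2\nu/d$. If $\nu_x>\nu$, then $1+2\nu/d<\lambda^*\le\bar\lambda$. Moreover, $\lambda^*\to\bar\lambda$ as $\nu_x\to\infty$.*

When the regressors are as smooth as the errors, both sides of the threshold can be described more precisely.

**Theorem 3** *Suppose that (S) holds.*

*(i) If $1<\lambda<a$, then*

$$\frac{\hat p_\lambda}{N}\xrightarrow{p}\Big(\frac{a-1}{\lambda-1}\Big)^{1/a},$$

*and the variance of the spatial effect estimated in the selected model tends to zero in probability.*

*(ii) If $\lambda>a$ and only finitely many $\beta_j$ are nonzero, then $\hat p_\lambda=O_p(1)$. The selected model contains all the relevant variables with probability tending to one.*

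The next theorem determines when AIC is efficient.

**Theorem 4** *Suppose that (S) holds and infinitely many $\beta_j$ are nonzero.*

*(i) If $\nu<d/2$, then AIC is efficient.*

*(ii) If $\nu>d/2$, then $L(\hat p_2)/\min_pL(p)\xrightarrow{p}\infty$.*

*(iii) If $\nu=d/2$, then for some such sequence $(\beta_j)$ this ratio tends to infinity in probability along a subsequence.*

The failure can be repaired. Let $\hat N_p=\operatorname{tr}(I-\hat\sigma_p^2\Sigma_{\hat\theta_p}^{-1})$ be the fitted degrees of freedom, and let $\gamma=\max\{1,d/(2\nu)\}$. Let $\tilde p$ minimize

$$-2\hat\ell_p+2p\,(1-p/\hat N_p)^{-\gamma}.\tag{3}$$

The penalty is taken to be zero if $p=0$, and infinite if $p\ge\max(1,\hat N_p)$.

**Theorem 5** *The following hold for every $\nu>0$ and $d\ge1$.*

*(i) Under (F), $\tilde p/N\xrightarrow{p}0$ for any regressors.*

*(ii) Under (S) with infinitely many nonzero $\beta_j$, the rule $\tilde p$ is efficient.*

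For $\nu\ge d/2$, (3) has the form of the Hurvich–Tsai correction [9], with $\hat N_p$ in place of $n$. Corrections based on $n$, such as the one proposed for spatial models in [8], change the penalty only by a factor $1+o(1)$ on our list.

Finally, consider the example of [14]. There $d=1$, $s_i=in^{\delta-1}$ and $\operatorname{cov}(\eta(s),\eta(s'))=\sigma_\eta^2e^{-\kappa_\eta|s-s'|}$, and the regressors are independent Gaussian processes with exponential covariances. Thus $\nu=\nu_x=1/2$, and the example lies exactly on the boundary once the list of models is allowed to grow.

**Corollary 1** *In this example, with $\delta<1$, $\kappa_j\in\mathcal K$ and the candidates of Section 1, we have $N\asymp n^{(1+\delta)/2}$ and $\lambda^*=2$. Under (S) with infinitely many nonzero coefficients, AIC fails to be efficient for some $(\beta_j)$, whereas the penalty $2p\hat N_p/(\hat N_p-p)$ of (3) is efficient for all of them.*

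These results do not cover estimated smoothness, non-nested lists or $\delta=1$.

## 3 Proofs

Take $\sigma_\varepsilon=1$, so that $\Sigma=I+K$, and put $e=Z-\mu$ and $V_{u,\kappa}=I+uK_\kappa$. From now on $\epsilon$ is a small positive number, and $c,C$ are positive constants independent of $n$ and $p$. "With high probability" (w.h.p.) means with probability tending to one. Under (S), let

$$\mu_p=\sum_{j>p}\beta_jx_j,\qquad B_p=\sum_{j>p}\beta_j^2,\qquad R_p=p+NB_p .$$

Comparison of spectral densities gives

$$K_{\kappa_+}\preceq K_\kappa\preceq K_{\kappa_-},\qquad K_\kappa\preceq \exp(C|\kappa-\kappa'|)\,K_{\kappa'} .\tag{4}$$

For $V\succ0$, define the symmetric matrix $M_p(V)$ by $z'M_p(V)z=\min_{m\in\mathcal X_p}(z-m)'V^{-1}(z-m)$. It is nonincreasing in $p$ and in $V$. It equals $U(U'VU)^{-1}U'$ when the columns of $U$ are a basis of $\mathcal X_p^\perp$. Writing $M=M_p(V)$, it follows that $V^{1/2}MV^{1/2}$ is an orthogonal projection of rank $n-\dim\mathcal X_p$, and that

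$$dM=-M\,(dV)\,M,\qquad M_{p+1}(V)=M-\frac{Mx_{p+1}x_{p+1}'M}{x_{p+1}'Mx_{p+1}}\quad\text{if }x_{p+1}\notin\mathcal X_p.\tag{5}$$

We use two standard facts about a standard normal vector $\xi$ [3]. First, a $C$-Lipschitz function of $\xi$ has variance at most $C^2$, and it deviates from its mean by more than $z$ with probability at most $2\exp(-z^2/2C^2)$. Second, Dudley's bound gives $E\sup_{v\in\mathcal T}v'\xi\le C\int_0^\infty\{\log\mathcal N(r)\}^{1/2}dr$, where $\mathcal N(r)$ is the number of Euclidean balls of radius $r$ needed to cover $\mathcal T$.

### 3.1 Spectral limits

The rescaled sites $y_i=s_i/h$ lie in a cube of volume $\Lambda=n/\rho=n^{\delta+(1-\delta)/a}$. For an even integrable function $g$, let

$$T(g)_{ij}=\frac1{\rho(2\pi)^d}\int g(\omega)e^{\mathrm i\omega'(y_i-y_j)}d\omega .$$

Put $f_\kappa(\omega)=\vartheta_1(\kappa^2h^2+|\omega|^2)^{-d/2}$, where $\vartheta_1^a=(2\pi)^d\vartheta$. A change of variables gives $K_\kappa=T(f_\kappa^a)$. Similarly, $G_\kappa=T(f_\kappa^b)$ is proportional to $\Omega_{\nu_x,\kappa}$, and it satisfies (4). Write $G=G_{\kappa_\eta}$. Rescaling a regressor does not change $\mathcal X_p$, so under (M) we take $\operatorname{var}(x_j)=G_{\kappa_j}$. When (M) is not assumed, set $b=a$.

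The first lemma is a limit theorem of Szegő–Widom type (compare [13]), proved here under (2).

**Lemma 1** *Let $g_n$ be even, with $0\le g_n\le C(f_{\kappa_\eta}^a+f_{\kappa_\eta}^b)$ and $g_n(\omega)\to g(\omega)$ for $\omega\ne0$. Then*

$$\Psi(g_n):=\Lambda^{-1}\log\det(I+T(g_n))\to(2\pi)^{-d}\int\log(1+g).$$

*Proof.* On nonnegative functions, $\Psi$ is monotone and subadditive, and $\Psi(g)\le\Lambda^{-1}\operatorname{tr}T(g)=(2\pi)^{-d}\int g$. Hence $\Psi$ is Lipschitz in $L^1$, uniformly in $n$.

First let $g\ge0$ be fixed, smooth and compactly supported. Then $T(g)_{ij}=k(y_i-y_j)/\rho$ for a Schwartz function $k$. By (2), the measure $\rho^{-1}\sum_i\delta_{y_i}$ has bounded mass on unit cubes, so $\|T(g)\|$ is bounded.

For fixed $m$, $\rho(T(g)^m)_{ii}$ is a bounded Riemann sum for the convolution $k^{*m}(0)=(2\pi)^{-d}\int g^m$. By (2), it converges to this value uniformly over the $y_i$ at distance more than $\Lambda^{1/(2d)}$ from the boundary. These are all but $o(n)$ of the sites. Thus $\Lambda^{-1}\operatorname{tr}T(g)^m\to(2\pi)^{-d}\int g^m$. Polynomial approximation of $\log(1+z)/z$ proves the assertion for this $g$.

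By $L^1$ continuity and dominated convergence, the assertion also holds for $g_n1_{\{|\omega|>r\}}$, for each $r>0$. It remains to bound the low frequencies.

Let $h\le r\le1$, $t\ge1$ and $b'=\max(a,b)$. Partition the rescaled sites using at most $C\Lambda r^d$ cubes of side $1/r$. Each cube contains at most $C\rho r^{-d}$ sites. In a cube with lower corner $y^\circ$, put $w_i=r(y_i-y^\circ)\in[0,1]^d$. For a multi-index $l$, let $w^l$ be the vector of monomials $w_i^l$. For $|\omega|\le r$ and real $v$, Taylor expansion and the Cauchy–Schwarz inequality give

$$\Big|\sum_iv_ie^{\mathrm i\omega'y_i}\Big|^2\le \exp(d)\sum_l\frac{(v'w^l)^2}{l!}.$$

The corresponding diagonal block of $T(t1_{\{|\omega|\le r\}})$ is therefore at most $Ctr^d\rho^{-1}\sum_lw^l(w^l)'/l!$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Together with subadditivity, this yields

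$$\Psi(t1_{\{|\omega|\le r\}})\le Cr^d\sum_l\log(1+Ct/l!)\le Cr^dt^{1/(2b')}.$$

Finally, when $h\le2^{-J}\le1$,

$$g_n1_{\{|\omega|\le2^{-J}\}}\le C\sum_{j\ge J:\ 2^{-j}\ge h}2^{jb'd}1_{\{|\omega|\le2^{-j}\}}.$$

The value of $\Psi$ on this function is at most $C\sum_{j\ge J}2^{-jd/2}$. Let $J\to\infty$. ∎

Define

$$J_\infty(u,q)=\frac1{c_a}\int_{c_aq}^\infty\frac{dz}{u+z^a}.$$

Note that $J_\infty(u,0)=u^{1/a-1}$ and $\Phi(u,0)=au^{1/a}$.

**Lemma 2** *Let $\kappa\in\mathcal K$.*

*(i) For $u,t\ge0$, $N^{-1}\log\det(V_{u,\kappa}+tG)\to\Phi(u,t)$. The derivative in $u$ converges when $u>0$, and the derivative in $t$ converges when $t>0$. Uniformly in $\kappa$ and bounded $u\ge0$,*

$$N^{-1}\log\det V_{u,\kappa}\to au^{1/a},\qquad N^{-1}\operatorname{tr}(I-V_{u,\kappa}^{-1})\to u^{1/a}.$$

*(ii) $\operatorname{tr}A(K_\kappa-K)=o(N)$ uniformly in $\kappa$ and $0\preceq A\preceq C(I+K)^{-1}$. The same holds with $G_\kappa,G$ in place of $K_\kappa,K$.*

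*(iii) Let $k_1\ge k_2\ge\cdots$ be the eigenvalues of $K_\kappa$. If $u>0$ and $p/N\to q$, then $N^{-1}\sum_{i>p}k_i/(1+uk_i)\to J_\infty(u,q)$.*

*Proof.* (i) Apply Lemma 1 and substitute $z=|\omega|^d/\vartheta_1$. The log determinant divided by $\Lambda$ converges to a constant multiple of $\Phi$. Since it is concave in $(u,t)$, its derivatives converge too. For $\kappa=\kappa_\eta$, its $u$-derivative at $(1,0)$ is $N$, and $\Phi_u(1,0)=1$. This gives the normalization and shows that $N\asymp\Lambda$. Uniformity follows from monotonicity in $u$ and $\kappa$.

(ii) Let $E=K_{\kappa_-}-K_{\kappa_+}$, so that $\pm(K_\kappa-K)\preceq E\preceq C\Sigma$. Lemma 1 gives $\log\det(\Sigma+E)-\log\det\Sigma=o(N)$. Hence $\operatorname{tr}E\Sigma^{-1}=o(N)$, which suffices. The argument for $G$ is the same.

(iii) Consider the measures $N^{-1}\sum_ik_i(1+k_i)^{-1}\delta_{k_i}$ on $[0,\infty]$. By (i), their integrals of $(1+k)/(1+uk)$ converge to $u^{1/a-1}$ for all $u>0$. These continuous functions determine a finite measure, because they generate the moments of $k/(1+k)$. The measures therefore converge weakly to the image of $dz/\{c_a(1+z^a)\}$ under $z\mapsto z^{-a}$. In particular, $N^{-1}\#\{i:k_i>z^{-a}\}\to z/c_a$, and (iii) follows. ∎

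### 3.2 Random regressors

For $u>0$, the function $t\Phi_t(u,t)$ increases continuously and strictly from $0$ to $\infty$. Define

$$J_b(u,q)=\Phi_u(u,t),\qquad\text{where }t\text{ solves }t\Phi_t(u,t)=q .$$

This function is continuous for $u>0$ and $q\ge0$, and $J_b(u,0)=u^{1/a-1}$.

The next lemma says that fitting random regressors has the same effect as adding $tG$ to the covariance. Equivalences of this kind are known for ridge regression. The martingale interpolation below follows the idea of Cheng and Montanari [5].

**Lemma 3** *Assume (M), and fix $u>0$ and $\kappa$. If $p/N\to q<\infty$, then $N^{-1}\operatorname{tr}K_\kappa M_p(V_{u,\kappa})\xrightarrow{p}J_b(u,q)$.*

*Proof.* Write $V=V_{u,\kappa}$. Since $K_\kappa\preceq V/u$, each added regressor changes the trace by at most $1/u$. This settles the case $q=0$.

For $q>0$, let $t$ be as above and put $\phi=\Phi_t(u,t)$. Set

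$$t_k=t-\frac{k}{\phi N},\qquad V_k=V+t_kG,\qquad W_k=M_k(V_k),\qquad 0\le k\le m=\lfloor(1-\epsilon)qN\rfloor .$$

Then $t_k\ge\epsilon t$. Let $A$ be $G$ or $K_\kappa$. Every $M=M_k(V+t'G)$ with $\epsilon t\le t'\le t$ satisfies

$$M\preceq C(I+G)^{-1},\qquad MAM\preceq CM,\qquad \operatorname{tr}GM\le CN,\tag{6}$$

where $C$ depends on $\epsilon$.

*Step 1: the traces stay constant along the path.* Put $W=M_k(V_{k+1})$ and $x=x_{k+1}$. By (5) and (6), the second derivative of $\operatorname{tr}AM$ in $t'$ is $2\operatorname{tr}AMGMGM=O(N)$. Hence

$$\operatorname{tr}A(W_{k+1}-W_k)=\frac{\operatorname{tr}AWGW}{\phi N}-r+O(N^{-1}),\qquad r=\frac{x'WAWx}{x'Wx}\in[0,C].\tag{7}$$

Let $E_k$ denote expectation given $x_1,\dots,x_k$. By Lemma 2(ii),

$$E_k\,x'Wx=\operatorname{tr}GW+o(N),\qquad E_k\,x'WAWx=\operatorname{tr}AWGW+o(N).$$

The conditional variance of $x'Wx$ is $O(N)$, and $\operatorname{tr}GW=\operatorname{tr}GW_k+O(1)$. We also have the identity

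$$r-\frac{x'WAWx}{\phi N}=r\Big(1-\frac{x'Wx}{\phi N}\Big).$$

It follows that the conditional mean of (7) is at most $C\Delta_k+o(1)$ in absolute value, where $\Delta_k=|N^{-1}\operatorname{tr}GW_k-\phi|$. The $o(1)$ term is deterministic and uniform in $k$.

The increments (7) are bounded, so their martingale part has maximum $O_p(N^{1/2})$. Thus, uniformly in $k\le m$,

$$N^{-1}|\operatorname{tr}A(W_k-W_0)|\le o_p(1)+\frac CN\sum_{j<k}\Delta_j .$$

The intercept changes these traces by $O(1)$, so Lemma 2(i) gives $\Delta_0\to0$ and $N^{-1}\operatorname{tr}K_\kappa W_0\to\Phi_u(u,t)$. Taking $A=G$ and applying Gronwall's inequality gives $\max_k\Delta_k=o_p(1)$. Taking $A=K_\kappa$ then gives $N^{-1}\operatorname{tr}K_\kappa W_m\xrightarrow{p}\Phi_u(u,t)$.

*Step 2: the end of the path.* Add the last $p-m$ regressors, and then reduce $t_m$ to zero. By (5) and $K_\kappa\preceq V/u$,

$$|\operatorname{tr}K_\kappa\{M_p(V)-W_m\}|\le u^{-1}\{p-m+t_m\psi_p\},\qquad \psi_k=\operatorname{tr}GM_k(I).$$

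Here $(p-m)/N\to\epsilon q$ and $t_m\to\epsilon t$. Since $\epsilon$ is arbitrary, it suffices to show that $\psi_p=O_p(N)$.

Let $X_k=(x_1,\dots,x_k)$ and $r_k=x_{k+1}'M_k(I)x_{k+1}$. Because $(I+X_kX_k'/N)^{-1}\succeq M_k(I)$, successive rank-one updates give

$$\sum_{k<p}\log(1+r_k/N)\le\log\det(I+X_pX_p'/N).$$

By Jensen's inequality, the right side has mean at most $\log\det(I+CG)=O(N)$.

On the left side, $E_kr_k\ge c\psi_k$ and $E_kr_k^2\le3(E_kr_k)^2$. The Paley–Zygmund inequality gives $r_k\ge c\psi_k/2$ with conditional probability at least $1/12$. Since $\psi_k\ge\psi_p$,

$$\frac p{12}\,E\log\Big(1+\frac{c\psi_p}{2N}\Big)\le CN .$$

Therefore $\psi_p=O_p(N)$. ∎

### 3.3 The profile likelihood

Let $Q(p,V)=Z'M_p(V)Z$ and $Q_0=e'\Sigma^{-1}e\sim\chi_n^2$. Define

$$F_n(p,u,\kappa)=\frac1N\Big\{n\log\frac{Q(p,V_{u,\kappa})}{Q_0}+\log\det V_{u,\kappa}-\log\det\Sigma\Big\},$$

and let $\hat F_n(p)$ be its minimum over $(u,\kappa)\in[0,\bar u]\times\mathcal K$. Maximizing the likelihood over $\sigma^2$ gives $\hat\sigma_p^2=Q(p,V_{\hat u_p,\hat\kappa_p})/n$ and

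$$-2\hat\ell_p=d_n+N\hat F_n(p),\qquad d_n=n\log(2\pi Q_0/n)+n+\log\det\Sigma .$$

For $1<b\le\infty$, put

$$F_b(u,q)=au^{1/a}-a+(1-u)J_b(u,q)-q .$$

Let $F_*(u,q)$ equal $F_\infty(u,q)$ for $u\le1$, and $F_\infty(u,0)-q$ for $u\ge1$. The function

$$F_*(u,0)=(a-1)u^{1/a}+u^{1/a-1}-a$$

vanishes at $u=1$, is positive elsewhere, and tends to infinity as $u\downarrow0$. Fix integers $l_n\to\infty$ with $l_n=o(N)$.

**Lemma 4** *Assume (F) or (S), and fix $u_0\in(0,1)$ and $\bar q<\infty$. Statements (a)–(c) hold uniformly in $u\in[u_0,\bar u+1]$, $\kappa\in\mathcal K$ and the indicated $p$.*

*(a) For $0\le p\le\bar qN$, $F_n(p,u,\kappa)\ge F_*(u,p/N)-o_p(1)$.*

*(b) For $l_n\le p\le\bar qN$, $F_n(p,u,\kappa)=F_b(u,p/N)+o_p(1)$ under (M). For the eigenvector regressors, $F_n(p,u,\kappa_\eta)=F_\infty(u,p/N)+o_p(1)$ on this range.*

*(c) Under (S), for fixed $p$, $N^{-1}\mu'M_p(V_{u,\kappa})\mu\xrightarrow{p}B_pu^{1/a-1}$ and $F_n(p,u,\kappa)\xrightarrow{p}F_*(u,0)+B_pu^{1/a-1}$.*

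*(d) For $u\le u_0$, $F_n(p,u,\kappa)\ge F_n(p,u_0,\kappa)-au_0^{1/a}-o(1)$, uniformly in $p,u,\kappa$.*

*(e) Define $\tilde M_p$ like $M_p$, but with $\mu$ adjoined to $\mathcal X_p$. For each $\epsilon>0$, w.h.p., for all $p\le\bar p$, $u\le\bar u+1$ and $\kappa$,*

$$Q(p,V_{u,\kappa})\ge e'\tilde M_p(V_{u,\kappa})e\ge Q_0-CN-(1+\epsilon)p .$$

*Proof.* Fix $u>0$ and $\kappa$, and let $p/N\to q$. Write $V=V_{u,\kappa}$ and $M=M_p(V)$.

The matrix $\Sigma^{1/2}V^{-1}\Sigma^{1/2}-I$ has squared Frobenius norm at most $C\|\Sigma^{-1/2}(V-\Sigma)\Sigma^{-1/2}\|_F^2=O(N)$. Replacing $V^{-1}$ by $M$ is a bounded perturbation of rank at most $p+1$. Given the regressors, $e'Me-Q_0$ therefore has variance $O(N)$. By Lemma 2(ii) and the identity $I+K_\kappa=V+(1-u)K_\kappa$, its mean is

$$\operatorname{tr}\Sigma M-n=(1-u)\operatorname{tr}K_\kappa M-p+o(N).$$

The cross term $\mu'Me$ has conditional variance at most $C\mu'M\mu$. If $p\to\infty$, then $\mu'M\mu$ eventually vanishes under (F). Under (S) it is at most $\mu_p'V^{-1}\mu_p$, whose mean is $O(NB_p)=o(N)$. Hence

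$$\frac{Q(p,V)-Q_0}N=(1-u)\frac{\operatorname{tr}K_\kappa M}N-q+o_p(1).\tag{8}$$

Since $V^{1/2}MV^{1/2}$ is a projection of rank at least $n-p-1$,

$$\sum_{i>p+1}\frac{k_i}{1+uk_i}\le\operatorname{tr}K_\kappa M\le\sum_i\frac{k_i}{1+uk_i}.$$

For the eigenvector regressors and $\kappa=\kappa_\eta$, the lower bound is attained up to $O(1)$. Also, $n\log(Q/Q_0)=Q-Q_0+o_p(N)$ whenever $Q-Q_0=O_p(N)$, because $N=o(n)$. Lemmas 2 and 3 now give (a) and (b) pointwise.

For (c), note that $\mu_p$ is independent of $M$. Its covariance is $B_p$ times a convex combination of the $K_{\kappa_j}$. Thus $\mu'M\mu=\mu_p'M\mu_p$ has conditional mean $NB_pu^{1/a-1}+o(N)$ and variance $O(N)$. Adding this term to (8) gives (c) pointwise.

For uniformity, recall that $M_p(V)$ is monotone in $p$ and $V$. By (4), each $(p,u,\kappa)$ with $p\ge l_n$ can be bracketed between nearby points of a finite grid in $(p/N,u,\kappa)$, where $p=l_n$ represents $q=0$. The limits are continuous and do not depend on $\kappa$, so refining the grid proves uniformity. Monotonicity extends (a) to $p<l_n$.

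Statement (d) follows from the monotonicity of $Q$, the inequality $\log\det V\ge0$, and Lemma 2(i).

The first inequality in (e) follows from the definition of $\tilde M_p$. For the second, choose $\bar V=I+C_1K$ dominating $\Sigma$ and all the matrices $V_{u,\kappa}$ concerned. The mean and variance calculation above gives $e'\bar V^{-1}e\ge Q_0-CN$ w.h.p. Given the regressors, $e'\{\bar V^{-1}-\tilde M_p(\bar V)\}e$ is stochastically smaller than $\chi^2_{p+2}$. It therefore exceeds $(1+\epsilon)p+N$ with probability at most $\exp\{-c(p+N)\}$. Sum over $p$. ∎

The constant $\bar\lambda$ and the correction (3) both come from the following inequality. Note that $\bar\lambda-1=\{(a-1)c_a\}^{a/(a-1)}$.

**Lemma 5** *Let $g(y)=\min\{\bar\lambda,(1-y)^{-\gamma}\}$ for $0\le y<1$, and $g(y)=\bar\lambda$ for $y\ge1$. Then $F_*(u,q)\ge-q\,g(qu^{-1/a})$.*

*Proof.* For $u\ge1$, we have $F_*\ge-q$ and $g\ge1$. For $u<1$, put $w=1/u$, $y=qu^{-1/a}$ and $j=J_\infty(1,y)$. Then

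$$u^{-1/a}F_*(u,q)=a-aw^{1/a}+(w-1)j-y .$$

The minimum of the right side over $w>0$, with $y$ fixed, is $-H(y)$, where

$$H(y)=(a-1)\{j^{-1/(a-1)}-1\}-(1-j)+y .$$

The substitution $v=(1+z^a)^{1/a}$ has $dv\le dz$. It gives

$$j\ge\frac{\{1+(c_ay)^a\}^{-(a-1)/a}}{(a-1)c_a}.$$

Consequently,

$$\frac d{dy}\,(a-1)j^{-1/(a-1)}=\frac{j^{-a/(a-1)}}{1+(c_ay)^a}\le\bar\lambda-1 .$$

Since $j\le1$, with equality at $y=0$, we obtain $H(y)\le\bar\lambda y$.

For $y<1$ we also have $j\ge1-y$, and the expression for $H$ is decreasing in $j\in(0,1]$. Therefore

$$H(y)\le(a-1)\{(1-y)^{-1/(a-1)}-1\}\le y(1-y)^{-\gamma}.$$

The last step is Bernoulli's inequality, applied separately for $a\ge2$ and $a<2$. ∎

Let $\Theta_\epsilon=\{\theta:|\sigma^2-1|\le\epsilon,\ |u-1|\le\epsilon,\ \kappa\in\mathcal K\}$. This set places no further restriction on $\kappa$, which need not be consistently estimable.

**Lemma 6** *Assume (F) or (S).*

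*(i) $\hat F_n(l_n)=o_p(1)$. Uniformly in $p\le\bar qN$, $\hat F_n(p)\ge-\bar\lambda p/N-o_p(1)$. Under (M), $\lambda^*\le\bar\lambda$ and the same bound holds with $\lambda^*$ in place of $\bar\lambda$.*

*(ii) If $\lambda>1$, then $\hat p_\lambda\le CN$ w.h.p.*

*(iii) For every $\epsilon>0$ there are $c,q_1>0$ and an integer $p_1$ for which the following holds w.h.p. Every $p\le q_1N$ with $\hat F_n(p)\le c$ has $\hat\theta_p\in\Theta_\epsilon$, and this includes all $p\in[p_1,q_1N]$. Under (F), one can take $p_1=p_0$.*

*(iv) Under (S), if $p$ is fixed and $B_p>0$, then for some $c>0$, $\hat F_n(p)\ge c$ and $L(p)\ge cN$ w.h.p.*

*Proof.* (i) By (8), $\hat F_n(l_n)\le F_n(l_n,1,\kappa_\eta)=o_p(1)$. The lower bound follows from Lemma 4(a),(d) and Lemma 5 on letting $u_0\downarrow0$.

Under (M), comparison of Lemma 4(a) and (b) gives $F_b\ge F_*$. By definition, $\lambda^*=\sup_{u\le1,q>0}\{-F_b(u,q)/q\}$, so $1\le\lambda^*\le\bar\lambda$. Since $F_*\ge-q$ for $u\ge1$, we have $F_b\ge-\lambda^*q$ throughout. Now use Lemma 4(b),(d), together with monotonicity for $p<l_n$.

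(ii) Since $\bar p=o(n)$, Lemma 4(e) gives $N\hat F_n(p)\ge-CN-(1+2\epsilon)p$ for all $p$, w.h.p. Take $2\epsilon<\lambda-1$ and compare with $p=l_n$.

(iii) Choose $c$ such that $F_*(u,0)\ge3c$ for $|u-1|\ge\epsilon$. Choose $u_0$ such that $F_*(u_0,0)-a\ge3c$. For small $q_1$, these bounds remain valid with $2c$ in place of $3c$ when $q\le q_1$ and $u\in[u_0,\bar u]$. By Lemma 4(a),(d), $\hat F_n(p)\le c$ then forces $|\hat u_p-1|\le\epsilon$.

It also forces $n\log(n\hat\sigma_p^2/Q_0)\le CN$. Together with Lemma 4(e), this gives $\hat\sigma_p^2\xrightarrow{p}1$ uniformly.

Finally, $\hat F_n(p)\le F_n(p_1,1,\kappa_\eta)$ for $p\ge p_1$. Under (F), the right side is nonpositive for $p_1=p_0$. Under (S), it tends to $B_{p_1}$, which is less than $c$ for large $p_1$.

(iv) The minimum over $u$ of the limit of $F_n$ in Lemma 4(c) is $a(1+B_p)^{1/a}-a>0$. Lemma 4(d) handles small $u$. Also, $2L(p)\ge\mu'M_p(\Sigma)\mu=NB_p+o_p(N)$. ∎

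### 3.4 The loss

For small models we need errors that are small relative to $R_p$, rather than to $N$. Let $L(p,\theta)$ be the loss of the generalized least squares fit of model $p$ based on $\Sigma_\theta$.

**Lemma 7** *Assume (S). For every small $\tau>0$ there is $\epsilon>0$ such that, uniformly in $p\le\epsilon N$ and $\theta\in\Theta_\epsilon$,*

$$Q(p,\Sigma_\theta)-e'\Sigma_\theta^{-1}e=NB_p-p+O(\tau R_p)+O_p(1),$$

$$2L(p,\theta)=R_p+O(\tau R_p)+O_p(1).$$

*The constant in $O(\tau R_p)$ does not depend on $\tau$.*

*Proof.* Let $\xi=\Sigma^{-1/2}e$ and $S_\theta=\Sigma^{1/2}\Sigma_\theta^{-1}\Sigma^{1/2}$. By (4), $cI\preceq S_\theta\preceq CI$ on $\Theta_\epsilon$, and $S_\theta$ is $C$-Lipschitz in $\theta$ in operator norm. Let $y_0$ be the unit vector along $\Sigma^{-1/2}\mathbf 1$. Put

$$Y=(Y_1,\bar y)=N^{-1/2}\Sigma^{-1/2}(x_1,\dots,x_p,\ B_p^{-1/2}\mu_p),$$

where $\bar y$ is the last column. If $B_p=0$, use $x_{p+1}$ in place of $B_p^{-1/2}\mu_p$.

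*Step 1: the regressors.* For a unit vector $w$, we have $Yw\sim N(0,\Gamma_w/N)$ with $\|\Gamma_w\|\le C$. Lemma 2(ii) gives $\operatorname{tr}\Gamma_w=N+o(N)$.

Write $S_\theta-I=-S_\theta(E_1+E_2)$, where $E_2=\Sigma^{-1/2}(K_\kappa-K)\Sigma^{-1/2}$ and $\|E_1\|\le C\epsilon$. The matrix $E_2$ is bounded and semidefinite, with trace $o(N)$. Hence $\|E_2\|_F^2=o(N)$ and

$$E|(S_\theta-I)Yw|^2\le C\epsilon^2+o(1).$$

Suppose $\epsilon\le\tau$. By Gaussian concentration, each of $\big||Yw|-1\big|$, $|(S_\theta-I)Yw|$ and $|y_0'Yw|$ is at most $C\tau$, except with probability $2\exp(-c\tau^2N)$.

Take a union bound over $p\le\epsilon N$, over a $1/4$-net of at most $9^{p+1}$ unit vectors, and over a finite $\tau$-net of $\Theta_\epsilon$. If $\epsilon$ is a small enough multiple of $\tau^2$, then w.h.p., for all these $p$ and all $\theta\in\Theta_\epsilon$,

$$\|Y'Y-I\|+\|(S_\theta-I)Y\|+|Y'y_0|\le C\tau .\tag{9}$$

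*Step 2: the errors.* Condition on regressors satisfying (9). The set of vectors $(S_\theta-I)Yw$ has diameter at most $C\tau$. Its covering numbers are at most $(1+C\tau/r)^{p+1}(1+C/r)^3$. Dudley's bound gives

$$E\sup_\theta|Y'(S_\theta-I)\xi|\le C\tau\sqrt p+C,$$

and similarly $E\sup_\theta|y_0'S_\theta\xi|\le C$. Moreover, $E|Y_1'\xi|=\sqrt p\,(1+O(\tau))+O(1)$ and $E|\bar y'\xi|\le C$.

These four random variables are $C$-Lipschitz in $\xi$. Each deviates from its mean by more than $\tau\sqrt p+z$ with probability at most $2\exp\{-c(\tau^2p+z^2)\}$. The sum of these bounds over $p$ tends to zero as $z\to\infty$. Write $\approx$ for equality up to $O(\tau R_p^{1/2})+O_p(1)$, uniformly in $p$ and $\theta$. We have shown that

$$y_0'S_\theta\xi\approx0,\qquad \bar y'S_\theta\xi\approx0,\qquad |Y_1'S_\theta\xi|\approx\sqrt p .\tag{10}$$

*Step 3: the fit.* Put $U=(y_0,Y_1)$, $\zeta=\xi+(NB_p)^{1/2}\bar y$ and $\hat\psi=(U'S_\theta U)^{-1}U'S_\theta\zeta$. Then

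$$Q(p,\Sigma_\theta)=\zeta'S_\theta\zeta-\hat\psi'U'S_\theta U\hat\psi,\qquad 2L(p,\theta)=|U\hat\psi-(NB_p)^{1/2}\bar y|^2 .$$

By (9), $U'S_\theta U$ is within $O(\tau)$ of $\operatorname{diag}(y_0'S_\theta y_0,I)$ in operator norm. Also $|U'S_\theta\bar y|=O(\tau)$ and $\bar y'S_\theta\bar y=1+O(\tau)$. By (10), the first coordinate of $\hat\psi$ is therefore $\approx0$, and the remaining coordinates have norm $\approx\sqrt p$.

Substitute these facts in the last display. For the loss, use that the Gram matrix of $(U,\bar y)$ is $I+O(\tau)$. Terms of the form $R_p^{1/2}O_p(1)$ are at most $\tau R_p+O_p(1)$. Both assertions follow. ∎

**Lemma 8** *Assume (F) or (S). For each $q_0>0$ there is $c>0$ such that, w.h.p., $L(p)\ge cp$ for all $p\in[q_0N,\bar p]$.*

*Proof.* All statements below hold w.h.p., simultaneously over this range of $p$. For $m\in\mathbb R^n$, let

$$\mathcal E(m,V)=n\log\frac{(e-m)'V^{-1}(e-m)}{Q_0}+\log\det V-\log\det\Sigma .$$

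Given the regressors, $Q_0-e'M_p(\Sigma)e$ is chi-squared with at least $p$ degrees of freedom. Also $\mu'M_p(\Sigma)\mu\le\mu'M_{l_n}(\Sigma)\mu=o_p(N)$. The cross terms $\mu'M_p(\Sigma)e$ are uniformly $O_p(\sqrt{N\log n})=o_p(N)$. Hence, with $m=\hat\mu_p-\mu$ and $\hat V=V_{\hat u_p,\hat\kappa_p}$,

$$\mathcal E(m,\hat V)\le n\log\{Q(p,\Sigma)/Q_0\}\le-0.9p .$$

Choose $u_0\in(0,1)$ so small that $\log\det V_{u_0,\kappa}\le0.1q_0N$ for all $\kappa$ and large $n$. Put $V=\hat V+u_0K_{\hat\kappa_p}$. Subadditivity of the log determinant gives $\mathcal E(m,V)\le-0.8p$.

Lemma 4(a), applied to the data $e$ and model $0$, gives $\mathcal E(0,V)\ge-0.1p$. Since $I+cK\preceq V\preceq I+CK$, we also have $|e'V^{-1}e-Q_0|\le CN$. As $p=o(n)$, it follows that

$$2m'V^{-1}e\ge e'V^{-1}e-(e-m)'V^{-1}(e-m)\ge\{1-\exp(-0.7p/n)\}\,e'V^{-1}e\ge p/2 .$$

The vector $m$ lies in $\mathcal X_p+\operatorname{span}(\mu)$. The Cauchy–Schwarz inequality and Lemma 4(e) therefore give

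$$(p/4)^2\le(m'V^{-1}m)\;e'\{V^{-1}-\tilde M_p(V)\}e\le CL(p)\,p .\qquad∎$$

### 3.5 Proofs of the theorems

*Proof of Theorems 1 and 2.* Suppose that $\lambda$ exceeds the relevant threshold, $\bar\lambda$ or $\lambda^*$. Lemma 6(i),(ii) and comparison with $p=l_n$ give $\hat p_\lambda/N\xrightarrow{p}0$ and $\hat F_n(\hat p_\lambda)\le o_p(1)$. Lemma 6(iii) then gives $\hat u_{\hat p_\lambda}\xrightarrow{p}1$.

Conversely, suppose that $F_b(u,q)+\lambda q<0$ for some $u\in(0,1]$ and $q>0$, where $b=\infty$ for the eigenvector regressors. Lemma 4(b) gives $\min_p\mathrm{GIC}_\lambda(p)\le d_n-cN$ w.h.p. By Lemma 6(i), this forces $\hat p_\lambda\ge c'N$. Lemma 8 shows that the rule breaks down. For finite $b$, such a pair $(u,q)$ exists exactly when $\lambda<\lambda^*$. This proves Theorem 2(i).

Now let $a\le b<\infty$ and $t=w^b$. As $u\downarrow0$, monotone convergence and Euler's beta integral give

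$$q=t\Phi_t(u,t)\to\frac{wc_b}{c_a},\qquad J_b(u,q)\to\frac{w^{1-a}c_{b/(a-1)}}{(a-1)c_a}.$$

The same limits hold for $b=\infty$, with $q=w/c_a$ and $c_\infty=1$. Choose $w$ so that $w^{1-a}=(a-1)c_a/c_{b/(a-1)}$. Then

$$\sup_{u\le1,\ q>0}\frac{-F_b(u,q)}q\ge1+\frac{\{(a-1)c_a\}^{a/(a-1)}}{c_b\,c_{b/(a-1)}^{1/(a-1)}}.\tag{11}$$

At $b=\infty$ the right side equals $\bar\lambda$, which proves Theorem 1(ii). Since $c_r$ decreases strictly to $1$, the right side increases strictly to $\bar\lambda$ as $b\to\infty$. At $b=a$ it equals $a$, because $c_{a/(a-1)}=(a-1)c_a$.

It remains to show that $\lambda^*\le a$ when $b=a$. In that case $\Phi(u,t)=a(u+t)^{1/a}$. Put $v=u+t$ and $r=u/v$, so that $q=(1-r)v^{1/a}$. Then

$$F_a(u,q)+\lambda q=v^{1/a}\{ar^{1/a}-1+\lambda(1-r)\}+v^{1/a-1}-a .\tag{12}$$

The expression in braces is at least $\lambda-1+(a-\lambda)r$. For $\lambda=a$, (12) is thus at least $F_*(v,0)\ge0$. ∎

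We record one consequence of Lemmas 6 and 7 under (S). Let

$$\mathcal D(\theta)=n\log2\pi+\log\det\Sigma_\theta+e'\Sigma_\theta^{-1}e .$$

Given $\tau$, take $\epsilon$ from Lemma 7. Then take $p_1$ and $q_1\le\min(\epsilon,\tau)$ from Lemma 6(iii). W.h.p., every model $p\in[p_1,q_1N]$ attains its maximum likelihood in $\Theta_\epsilon$. Uniformly on this range,

$$-2\hat\ell_p+2p=\min_{\Theta_\epsilon}\mathcal D+(1+O(\tau))R_p+O_p(1),\qquad 2L(p)=(1+O(\tau))R_p+O_p(1).\tag{13}$$

In particular, $\min_pL(p)\le L(l_n)=o_p(N)$.

*Proof of Theorem 3.* (i) For $1<\lambda<a$, the right side of (12) is continuous on $[0,1]\times(0,\infty)$. It tends to infinity, uniformly in $r$, as $v\to0$ or $v\to\infty$. Its unique minimizer is $r=0$, $v=(a-1)/(\lambda-1)$.

By Theorem 2 and Lemma 6(ii), $\hat p_\lambda\asymp N$ w.h.p. By Lemma 4(b),(d), the pair $(\max\{\hat u_{\hat p_\lambda},u_0\},\hat p_\lambda/N)$ minimizes (12) to within $au_0^{1/a}+o_p(1)$. Letting $u_0\downarrow0$ gives $\hat u_{\hat p_\lambda}\xrightarrow{p}0$ and the stated limit of $\hat p_\lambda/N$. As in Lemma 6(iii), $\hat\sigma^2_{\hat p_\lambda}\xrightarrow{p}1$. Since $\mathcal K$ is compact, the fitted spatial variance tends to zero.

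(ii) Let $p_0$ be the smallest correct order. Theorem 2 and Lemma 6(i),(iv) give $p_0\le\hat p_\lambda\le q_1N$ w.h.p. On this range $R_p=p$, and (13) with $p_1=p_0$ gives

$$\mathrm{GIC}_\lambda(p)=\min_{\Theta_\epsilon}\mathcal D+(\lambda-1+O(\tau))p+O_p(1).$$

Take $\tau$ small and compare with $p=p_0$. ∎

*Proof of Theorem 4.* (i) Here $\lambda^*=a<2$. Theorem 2 and Lemma 6(i),(iv) give $\hat p_2\in[p_1,q_1N]$ w.h.p.

Let $p^*$ minimize $R_p$ over $p\le\bar p$. Since $B_p>0$ for all $p$ and $B_p\to0$, we have $p^*\to\infty$ and $p^*\le R_{p^*}=o(N)$. Thus $p^*$ eventually lies in $[p_1,q_1N]$, and $R_{p^*}\to\infty$. By (13),

$$2L(\hat p_2)\le(1+O(\tau)+o_p(1))R_{p^*},\qquad \min_{p_1\le p\le q_1N}2L(p)\ge(1-O(\tau)-o_p(1))R_{p^*}.$$

All other models have loss at least $cN$ w.h.p., by Lemmas 6(iv) and 8. Let $\tau\downarrow0$.

(ii) Here $\lambda^*>2$. Hence $L(\hat p_2)\ge cN$ w.h.p., while $\min_pL(p)=o_p(N)$.

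(iii) Here $a=2$. Let $A_n$ be the value of $\mathrm{GIC}_2(\lfloor N\rfloor)$ computed from the data $e$. By (12), $F_2(u,1)+2\to0$ as $u\downarrow0$. Lemma 4(b) therefore gives $A_n\le d_n+o_p(N)$.

Let $\mathcal D_{\min}$ be the minimum of $\mathcal D$ over the whole parameter space. Lemma 6(i), applied to the data $e$ and model $0$, gives $\mathcal D_{\min}\ge d_n-o_p(N)$. Neither $A_n$ nor $\mathcal D_{\min}$ depends on $(\beta_j)$. There is thus a deterministic sequence $\epsilon_n\to0$, with $\epsilon_n^2N\to\infty$, such that

$$P(A_n\le\mathcal D_{\min}+\epsilon_n^2N)\to1 .$$

Choose $n_1<n_2<\cdots$ inductively. Write $N_k$ for the value of $N$ at $n_k$. Set $j_k=\lceil\epsilon_{n_k}N_k\rceil$ and $\beta_{j_k}^2=\epsilon_{n_k}$, and let all other coefficients vanish. If the $n_k$ increase fast enough, then the $j_k$ increase, $j_k\le\lfloor N_k\rfloor$, and $\sum_j\beta_j^2<\infty$. We can also ensure that, at $n=n_k$,

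$$P\{\mathrm{GIC}_2(\lfloor N\rfloor)\le A_n+1\}\ge1-1/k .$$

Indeed, the first $k$ nonzero terms of $\mu$ lie in $\mathcal X_{\lfloor N\rfloor}$ and do not affect this criterion. For fixed $n$, the criterion is almost surely continuous in the data at $e$. The remaining terms are as small in mean square as we wish once $n_{k+1},n_{k+2},\dots$ are large enough.

At $n=n_k$, every $p$ has $R_p\ge\epsilon_nN$, because either $p\ge j_k$ or $B_p\ge\epsilon_n$. Take $\tau$ small in (13). Then, uniformly in $p\in[p_1,q_1N]$,

$$\mathrm{GIC}_2(p)\ge\mathcal D_{\min}+\epsilon_nN/2-O_p(1).$$

For $p<p_1$, Lemma 6(iv) gives $\mathrm{GIC}_2(p)\ge d_n+cN$ w.h.p. Along the subsequence, model $\lfloor N\rfloor$ therefore beats every $p\le q_1N$ w.h.p. Lemma 8 gives $L(\hat p_2)\ge cN$, while $\min_pL(p)=o_p(N)$. ∎

*Proof of Theorem 5.* By Lemma 2(i), $\hat N_p/N=\hat u_p^{1/a}+o(1)$ uniformly in $p$. Fix $q_0>0$, and consider any $p\ge q_0N$ for which (3) is finite. Then $p\le CN$, and $\hat u_p\ge(q_0/2)^a$ for large $n$.

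The function $g$ of Lemma 5 is uniformly continuous. By Lemmas 4(a) and 5, the value of (3) is therefore at least

$$d_n-p\,g(p/\hat N_p)+2p(1-p/\hat N_p)^{-\gamma}-o_p(N)\ge d_n+p-o_p(N),$$

uniformly over these $p$. At $p=l_n$, its value is $d_n+o_p(N)$ by Lemma 6(i),(iii). Hence $\tilde p/N\xrightarrow{p}0$ under either (F) or (S). This proves (i).

For (ii), Lemma 6(iv) excludes $p<p_1$. On $[p_1,q_1N]$ we have $\hat N_p\ge N/2$ w.h.p., so the penalty in (3) is $2p(1+O(\tau))$. Thus (13) holds with (3) in place of AIC, and the proof of Theorem 4(i) applies. ∎

Corollary 1 is the case $d=1$, $\nu=1/2$ of Theorems 2, 4 and 5.
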